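# Accurate Acquisition Optimization Stalls Batch Bayesian Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Bayesian optimization (BO) charge for every error of the inner solver, which suggests that an exact solver is best. We prove that this fails in high dimension, even under a correctly specified model. The objective is drawn from an RBF or Matérn-5/2 Gaussian process on a $d$-dimensional box, the length scale is proportional to $\sqrt d$, and the noise variance is fixed. After $\Theta(d)$ random initial points, exactly maximized batch-UCB with a constant confidence parameter makes no leading-order progress in $o(d^2)$ evaluations, although $O(d)$ evaluations suffice. This holds for joint and greedy batches, and for expected improvement up to a logarithm. To escape sooner, a solver must incur total error of order $d^{3/2}$. Conversely, Muon with a short total step length attains the optimal order of value in every round. When the initial design is small relative to the dimension and the noise, it beats exact maximization by a constant fraction of the cumulative regret.

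## 1 Introduction

Batch BO chooses $q$ evaluations at a time by maximizing an acquisition function over $q\times d$ candidate matrices. The maximization is usually approximate, and its error is regarded as a cost. Anonymous (2027) make this precise for chained batch-UCB: their regret bound is the GP-BUCB rate plus the sum of the solver's value gaps. They propose the polar update of Muon as the solver, and on high-dimensional benchmarks it often outperforms far more expensive solvers. They leave open whether it yields a regret separation over many rounds. In their analysis, the most a solver can do is match exact maximization.

We show that a solver can do much better than exact maximization. After $n$ random observations, the posterior mean has a peak whose height and curvature are of order $\sqrt n$, while the exploration bonus is bounded and Lipschitz. An accurate solver therefore places every candidate within about $n^{-1/2}$ of the peak. At that distance a noisy evaluation carries information of order $1/n$, and information of order $n$ is needed to change the landscape. The peak also moves as data arrive, and this motion could in principle sustain exploration. The main step of our proof shows that it does not. A short sequence of polar steps avoids the collapse, because it gains value on the scale of the gradient while keeping the batch correlated with its random start.

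The paper makes three contributions.

- **Solver error is necessary.** For the RBF kernel and any initial design, including none, accurate solvers gain $o(\sqrt d)$ from a budget linear in $d$ (Theorem 4.1). The maximum of the objective is of order $\sqrt d$.
- **The stall lasts quadratically long.** For both kernels, $n$ uniform initial points fix the posterior mean to leading order for $o(n^2)$ further evaluations (Theorem 5.2). This duration is sharp up to a logarithm when $n=o(d)$ (Proposition 5.3), and $O(d)$ evaluations always suffice to improve on the stalled value (Proposition 5.4).
- **Muon beats exact maximization.** Projected Muon with uniform restarts is order-optimal in every round (Theorem 6.1), with no basin, Polyak–Łojasiewicz or no-clipping assumption. This gives a regret separation of order $N\sqrt d$ over $N$ evaluations (Corollary 6.2).

## 2 Related Work

**Regret and optimization error.** Guarantees for GP-UCB and its batch versions use confidence parameters that grow with the dimension or the information gain (Srinivas et al., 2010; Desautels et al., 2014). Takeno & Iwazaki (2026) improve the dependence on batch size for Thompson sampling. Kim et al. (2025) and Anonymous (2027) bound the harm done by inexact maximization, and Wilson et al. (2018) document the empirical benefit of better maximization. We study the small confidence parameters used in practice and prove a lower bound on the error a solver must make.

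**Insufficient exploration.** In fixed dimension, random points improve the known guarantees for expected improvement (Bull, 2011), which samples inferior alternatives very rarely (Ryzhov, 2016). UCB is also suboptimal for some nonlinear ridge bandits (Rajaraman et al., 2024). The closest idea to our mechanism comes from evolution strategies, where Beyer (1998) showed the benefit under noise of probing far from the incumbent while moving little. To our knowledge, no earlier result separates an inexact solver from exact maximization on draws from a standard GP prior.

**High-dimensional BO.** Length scales of order $\sqrt d$ and isotropic models work well empirically (Hvarfner et al., 2024; Tang et al., 2026), as do linear surrogates (Doumont et al., 2026). Papenmeier et al. (2025) connect this success to local search and to the initialization of the inner solver. Wu et al. (2023) analyze local BO, and Benning & Döring (2026) analyze gradient methods on high-dimensional GP draws. Our description of the initial posterior is a uniform, twice-differentiated form of the kernel linearization of El Karoui (2010).

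## 3 Preliminaries

**Problem setup.** We measure distance in length-scale units and take $\Omega=[-R/\sqrt d,R/\sqrt d]^d$ with $R$ fixed. This is the unit cube with length scale $\sqrt d/(2R)$, the scaling of the GP-draw experiments of Anonymous (2027). A uniform point $u\in\Omega$ has $\mathbb E|u|^2=r^2$, where $r=R/\sqrt3$.

The objective is $f\sim\mathrm{GP}(0,k)$, where $k(x,x')=\varphi(|x-x'|^2/2)$ is the unit-variance RBF or Matérn-5/2 kernel. Observations have independent Gaussian noise of fixed variance $\lambda>0$, and the surrogate is the true posterior. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space $\mathcal H$.

An initial design of $n$ points is followed by rounds $t=0,\dots,T-1$, each evaluating $x_{t,1},\dots,x_{t,q}$. Put $N=qT$ and $m=n+N$. Policies may use randomness independent of $f$ and the noise. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation before round $t$, with $\mu_T$ the final mean, and define

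$$M_t=\max_\Omega\mu_t,\qquad f^{\rm best}=\max_{t,i}f(x_{t,i}),\qquad \mathrm{Reg}_N=\sum_{t,i}\big[\max_\Omega f-f(x_{t,i})\big].$$

Thus $M_0$ is the value of the best recommendation available from the initial design alone. Every policy satisfies

$$\mathbb E M_t\le\min\Big\{\sqrt{\tfrac{n+qt}{1+\lambda}},\ 2R\sqrt d\Big\}\tag{1}$$

(Appendix A.1). Positive constants $c,C$ may depend on $R$, $\lambda$ and parameters declared fixed, but never on $d$, $n$ or $N$.

**Acquisitions and slack.** Chained batch-UCB is

$$\mathcal U_t(X)=\sum_{i=1}^q\big[\mu_t(x_i)+\sqrt\beta\,\sigma_t(x_i\mid x_{1:i-1})\big],$$

where each standard deviation is also conditioned on noisy observations at the earlier rows. A solver's value gap is $\epsilon_t=\max\mathcal U_t-\mathcal U_t(X_t)$. To treat several acquisitions together, define the *slack* of an arbitrary policy at level $b\ge0$ by

$$\mathcal E_b=\mathbb E\sum_{t<T}\Big(\sum_{i=1}^q\big[M_t-\mu_t(x_{t,i})-b\,\sigma_t(x_{t,i})\big]\Big)_+ .$$

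The slack vanishes if each candidate's mean is within $b$ standard deviations of the best posterior mean.

**Lemma 3.1** (Standard acquisitions).

1. *Chained batch-UCB has $\mathcal E_{\sqrt\beta}\le\mathbb E\sum_t\epsilon_t$.*
2. *Greedy GP-BUCB, which maximizes the summands of $\mathcal U_t$ in turn, has $\mathcal E_{\sqrt\beta}=0$.*
3. *Exactly maximized single-point expected improvement (EI), with any incumbent value at most $M_t$, has $\mathcal E_b=0$ for $b=1+\sqrt{\log(1+m/\lambda)}$.*

**Polar update and Muon.** For a reduced singular value decomposition $G=U\Lambda V^{\mathsf T}$, let $\mathrm{Polar}(G)=UV^{\mathsf T}$, with $\mathrm{Polar}(0)=0$ (Jordan et al., 2024). We use Algorithm 1 of Anonymous (2027). Each of $J$ independent restarts draws $X^0$ uniformly from $\Omega^q$ and iterates

$$X^{l+1}=\Pi_\Omega\big(X^l+\eta_l\,\mathrm{Polar}(\nabla\mathcal U_t(X^l))\big),$$

where $\Pi_\Omega$ clips entries to the box. Muon-BO evaluates the iterate with the largest acquisition value over all restarts.

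## 4 Regret of Accurately Optimized Batches

Our first result makes no assumption on the dimension or the initial design.

**Theorem 4.1** (Accurate solvers make no leading-order progress). *Let $k$ be the RBF kernel. Consider any sequence of dimensions, initial designs ($n=0$ is allowed) and policies with*

$$m\to\infty,\qquad q=o(m),\qquad b=o(\sqrt m),\qquad \mathcal E_b=o(m^{3/2}).$$

*Then both $\mathbb E\max_{t\le T}M_t$ and $\mathbb Ef^{\rm best}$ are at most $\mathbb EM_0+o(\sqrt m)$.*

Take $n=o(d)$ and $N=\Theta(d)$. The theorem then covers exact EI, and batch-UCB with any $\beta=o(d)$ and any solver whose average gap per candidate is $o(\sqrt d)$. Since $\mathbb E\max f\asymp\sqrt d$, all these methods have

$$\mathbb E\,\mathrm{Reg}_N\ge(1-o(1))\,N\,\mathbb E\max_\Omega f .$$

To leading order, this is the regret of evaluating uniformly random points. There is no conflict with the upper bound of Anonymous (2027), whose confidence assumption is not established for such small $\beta$.

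## 5 Curvature and the Duration of the Stall

Throughout this section, $k$ is either kernel and the initial design consists of $n$ independent uniform points, with $n\to\infty$ and $n\le Ad$ for a fixed $A$. We first show that the resulting peak is strongly curved and remains so under perturbation.

**Proposition 5.1** (A stable peak). *There are $c_0,c_1>0$ such that the following hold with probability tending to one.*

1. *$c_1\sqrt n\le M_0\le\|\mu_0\|_k\le2\sqrt n$.*
2. *Every $h\in\mathcal H$ with $\|h-\mu_0\|_k\le c_0\sqrt n$ has a maximizer $\bar x\in\Omega$ with*
$$h(\bar x)-h(x)\ge c_1\sqrt n\,|x-\bar x|^2\qquad\text{for all }x\in\Omega.$$
*If $h(x)\ge h(\bar x)/2$, the same lower bound holds for $\nabla h(x)\cdot(\bar x-x)$.*
3. *Every $x\in\Omega$ with $\mu_0(x)\ge M_0-c_0\sqrt n$ has at least $c_1d$ coordinates with $|x_j|\le R/(2\sqrt d)$. We call these coordinates free.*

The main theorem converts this curvature into a bound on how fast any policy can learn.

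**Theorem 5.2** (Quadratic stall). *For every fixed $\theta>0$, every policy, every batch size and every $b\ge0$,*

$$\Pr\Big(\max_{t\le T}\|\mu_t-\mu_0\|_k>\theta\sqrt n\Big)\le o(1)+C\Big(\frac{q+\log N}{n}+\frac{(1+b^2)N}{n^2}+\frac{\mathcal E_b}{n^{3/2}}\Big).$$

*In particular, suppose that $q=o(n)$, $(1+b^2)N=o(n^2)$ and $\mathcal E_b=o(n^{3/2})$. Then $f^{\rm best}\le M_0+o_P(\sqrt n)$, and both $\mathbb Ef^{\rm best}$ and $\mathbb EM_T$ are at most $\mathbb EM_0+o(\sqrt d)$.*

The RKHS norm dominates the supremum norm, so the posterior mean is unchanged to leading order on the whole box. For fixed $\beta$, progress within $o(n^2)$ evaluations requires $\mathbb E\sum_t\epsilon_t=\Omega(n^{3/2})$. The sum that appears as a penalty in earlier regret bounds must therefore be large.

Global maximization is not needed for the stall. For fixed $q$, the bound also holds, with $b^2=\beta$ and without its last term, for any solver that returns a first-order stationary point of $\mathcal U_t$ on $\Omega^q$ whose rows have posterior mean at least $M_t/2$.

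The next two results show that the time scale is correct and that the stalled value is suboptimal.

**Proposition 5.3** (The exponent two is sharp). *Fix $q$ and $\beta>0$, let $n=o(d)$, and run exact joint or greedy batch-UCB. If $N/(n^2\log n)\to\infty$, then $\max_t\|\mu_t-\mu_0\|_k>c_0\sqrt n/3$ with probability tending to one.*

**Proposition 5.4** (A linear budget suffices). *For all large $n$, some policy makes at most $Cd$ further evaluations, all chosen from the initial data, and then recommends a point $x$ with $\mathbb Ef(x)\ge\mathbb EM_0+c\sqrt d$.*

Take $n\asymp d$, for example $n=2d+2$. For every $R$ and every $\lambda>0$, the value $\mathbb EM_0+c\sqrt d$ can be reached with $O(d)$ evaluations. Exact batch-UCB with fixed $q$ and $\beta$ needs $\Omega(d^2)$, and exact EI needs $\Omega(d^2/\log d)$.

## 6 Muon as an Inexact Inner Solver

Each row of a polar factor has norm at most one, however large the gradient is. If the total step length is less than $r$, the returned batch therefore stays correlated with its random start. This correlation is enough for the posterior to keep learning.

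**Theorem 6.1** (Muon-BO is order-optimal). *Take either kernel and $n\ge0$ uniform initial points, and fix $q$, $J$ and $L<r$. There is $\eta_\star>0$ with the following property. For all large $d$, all nonnegative step sequences with $0<\eta_0\le\eta_\star$ and $\sum_l\eta_l\le L$, and all rounds $t$, Muon-BO satisfies*

$$\frac1q\sum_{i=1}^q\mathbb Ef(x_{t,i})\ge c\,\eta_0\sqrt{\nu_t}-C\sqrt\beta,\qquad \nu_t=\min\Big\{d,\frac{n+qt}{1+\lambda}\Big\}.$$

*The constants $\eta_\star,c,C$ depend on $\lambda$ only through $\min(\lambda,1)$.*

By (1), no policy exceeds the order $\sqrt{\nu_t}$. The theorem also shows that the slack thresholds in Theorems 4.1 and 5.2 have the right order. When $n=o(d)$, running Muon for $Cn$ evaluations doubles $\mathbb EM_0$, and its slack is at most $2q\sum_t\mathbb E\|\mu_t\|_k=O(n^{3/2})$.

**Corollary 6.2** (Regret separation). *Fix $\beta$ and a Muon configuration as in Theorem 6.1. There is $c_\star>0$, depending on $\lambda$ only through $\min(\lambda,1)$, with the following property. Suppose that*

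$$n\le c_\star(1+\lambda)d,\qquad (1+\lambda)d\le N=o(n^2).$$

*Then greedy GP-BUCB, and chained batch-UCB with any solver having $\mathbb E\sum_t\epsilon_t=o(n^{3/2})$, satisfy for all large $d$*

$$\mathbb E\,\mathrm{Reg}_N\ \ge\ \mathbb E\,\mathrm{Reg}_N^{\rm Muon}+c_\star N\sqrt d .$$

No policy has expected regret above $CN\sqrt d$, so this gap has the largest possible order. The gap in value can also be polynomial. With $N=d$ and $n=\lceil\sqrt N\log N\rceil$, exact maximization has $f^{\rm best}=O_P(N^{1/4}\sqrt{\log N})$, while the points evaluated by Muon-BO have average expected value of order $N^{1/2}$.

## 7 Conclusion and Discussion

Under noise in high dimension, the informative evaluations lie many posterior standard deviations below the incumbent. EI and UCB with a small confidence parameter exclude those points, and an accurate solver enforces the exclusion. A short polar run keeps selecting them. Acquisition value is therefore not a valid general criterion for ranking inner solvers.

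The results are asymptotic, and we have not optimized their constants. They require positive noise and known isotropic hyperparameters, so they do not by themselves explain the noise-free benchmarks of Anonymous (2027). They do not exclude efficient exact UCB with $\beta$ of order $d$. For arbitrary initial designs we prove only the qualitative Theorem 4.1, and only for the RBF kernel. Finally, Theorem 6.1 uses only that polar steps are bounded and ascend at a rate proportional to the gradient. It separates Muon from accurate solvers, but not from other short normalized updates.

## A Proofs

We collect standard facts first and then follow the order of the main text. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $K$ for the kernel matrix of the observed points.

### A.1 Posterior facts

**Derivatives.** Let $k_x=k(x,\cdot)$ and let $v$ be a unit vector. Then $\|\partial_vk_x\|_k^2=-\varphi'(0)\in\{1,5/3\}$ and $\|\partial_v^2k_x\|_k^2=3\varphi''(0)\in\{3,25\}$. The functions $\partial_1k_x,\dots,\partial_dk_x$ are orthogonal. Consequently, for $h\in\mathcal H$,

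$$\|k_x-k_{x'}\|_k\le2|x-x'|,\quad |h|\le\|h\|_k,\quad|\nabla h|\le2\|h\|_k,\quad\|\nabla^2h\|_2\le5\|h\|_k.\tag{2}$$

Since $0<-\varphi'\le2$, we also have $|\partial_jk(x,x')|\le4R/\sqrt d$ on $\Omega$.

**The posterior martingale.** Let $\Sigma_t=(I+\lambda^{-1}\sum k_x\otimes k_x)^{-1}$, with the sum over observed points, so that $\sigma_t^2(x)=\langle k_x,\Sigma_tk_x\rangle$. Given the history and the chosen batch, $\Delta_t=\mu_{t+1}-\mu_t$ is a centered Gaussian element of $\mathcal H$ with covariance $\Sigma_t-\Sigma_{t+1}$. This operator has rank at most $q$ and norm at most one, so $\|\Delta_t\|_k^2$ is conditionally dominated by a $\chi_q^2$ variable. The Woodbury identity and $\Sigma_t^2\preceq\Sigma_t$ give

$$\mathbb E_t\|\Delta_t\|_k^2=\operatorname{tr}(\Sigma_t-\Sigma_{t+1})\le V_t/\lambda,\qquad V_t:=\sum_i\sigma_t^2(x_{t,i}).\tag{3}$$

The same description applies to the initial observations. Hence $\mathbb E\|\mu_t\|_k^2=\mathbb ED_t$, where

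$$D_t=\operatorname{tr}(I-\Sigma_t)=\operatorname{tr}K(K+\lambda I)^{-1}\le\frac{n+qt}{1+\lambda}.$$

The last step uses concavity and the unit diagonal of $K$. This proves the first bound in (1).

**Averaging.** The posterior variance is at most the mean squared error of any linear predictor for the same design. Averaging observations already made at $z_1,\dots,z_l$ and using (2) gives

$$\sigma_t^2(x)\le\frac\lambda l+\frac4l\sum_{j=1}^l|x-z_j|^2.\tag{4}$$

**Suprema.** The Sudakov–Fernique comparison with $2Z\cdot x$, where $Z\sim\mathcal N(0,I)$, gives $\mathbb E\max f\le2R\sqrt d$. This completes (1). Sudakov's minoration gives $\mathbb E\max f\ge c\sqrt d$, and Gaussian concentration gives $\operatorname{Var}(\max f)\le1$.

Both kernels have locally Lipschitz fourth derivatives. The canonical distance of the process $\partial_v^2f(x)$ is therefore at most $C(|x-x'|+|v-v'|)^{1/2}$. The constant is dimension-free, since only the span of $x-x'$, $v$ and $v'$ is involved. The $\varepsilon$-covering numbers are at most $(C/\varepsilon)^{4d}$, so Dudley's inequality (Vershynin, 2018, Section 8.1) gives a $C^2$ version of $f$ with

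$$\mathbb E\sup_\Omega\|\nabla^2f\|_2\le C\sqrt d.\tag{5}$$

Each $f(x_{t,i})-\mu_t(x_{t,i})$ is conditionally centered Gaussian with variance at most one. Hence

$$\mathbb E\big(f^{\rm best}-\max_tM_t\big)_+\le\sqrt{2\log 2N}.\tag{6}$$

**The exploration bonus.** The chained deviation $\sigma_t(x_i\mid x_{1:i-1})$ is the minimum, over coefficients with $\lambda|a|^2\le1$, of

$$\Big(\big\|\Sigma_t^{1/2}\big(k_{x_i}-\textstyle\sum_{j<i}a_jk_{x_j}\big)\big\|_k^2+\lambda|a|^2\Big)^{1/2}.$$

By (2), it is $2\sqrt{1+1/\lambda}$-Lipschitz in $X$. Thus

$$\Big\|\nabla\mathcal U_t(X)-\nabla_X\sum_i\mu_t(x_i)\Big\|_F\le2q\sqrt{\beta(1+1/\lambda)}.\tag{7}$$

### A.2 Proof of Lemma 3.1

Let $\bar x$ maximize $\mu_t$. Then $\mathcal U_t(\bar x,\dots,\bar x)\ge qM_t$, and every greedy summand is at least $M_t$. Chained deviations are at most $\sigma_t$, which proves the first two claims.

For EI, let $\xi\le M_t$ be the incumbent value, $\phi$ the standard normal density, and $a=\sqrt{\log(1+m/\lambda)}$. Since $\Sigma_t\succeq(1+m/\lambda)^{-1}I$,

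$$\mathrm{EI}(\bar x)\ge\max\{M_t-\xi,\ \phi(0)\sigma_t(\bar x)\}\ge\max\{M_t-\xi,\ \phi(a)\}.$$

For every $x$, with $Z$ standard normal,

$$\mathrm{EI}(x)\le(\mu_t(x)+a\sigma_t(x)-\xi)_++\sigma_t(x)\,\mathbb E(Z-a)_+ .$$

The last term is strictly less than $\phi(a)$, so the first term is positive at an EI maximizer. At that point, $M_t-\xi\le\mu_t(x)+(a+1)\sigma_t(x)-\xi$. □

### A.3 Proofs for Section 4

The following lemma splits the gradient into a scalar multiple of $x$ and an approximately low-rank part. It was suggested by the Hessian decomposition of Anonymous (2027, Theorem 5.1). Here the RKHS norm, and not the sample size, controls the rank.

**Lemma A.1** (Near-maximizers form few clusters). *Let $k$ be the RBF kernel. For all $\theta,B,\rho>0$ there are $\delta>0$ and $\Gamma<\infty$, independent of $d$, with the following property. If $\|h\|_k\le B$ and $h^\star=\max_\Omega h\ge\theta$, then $\{x\in\Omega:h(x)\ge h^\star-\delta\}$ can be partitioned into at most $\Gamma$ sets of diameter at most $\rho$.*

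*Proof.* Write $h(x)=e^{-|x|^2/2}\sum_p\langle T_p,x^{\otimes p}\rangle/\sqrt{p!}$, with symmetric tensors satisfying $\sum_p\|T_p\|_F^2=\|h\|_k^2$. Then

$$\Psi(x):=\nabla h(x)+h(x)x=e^{-|x|^2/2}\sum_{p\ge1}\frac p{\sqrt{p!}}\,T_p[x^{\otimes(p-1)}].$$

This is the operator $[T_1,T_2,\dots]$, of Hilbert–Schmidt norm at most $B$, applied to a vector of squared norm

$$e^{-|x|^2}\sum_{p\ge1}\frac{p^2|x|^{2(p-1)}}{p!}=1+|x|^2.$$

The $j$th singular value of the operator is at most $B/\sqrt j$. So $\Psi(\Omega)$ lies within $B\sqrt{(1+R^2)/j}$ of a ball of dimension at most $j$ and radius $B\sqrt{1+R^2}$. Its covering numbers are therefore bounded independently of $d$.

Let $x,x'$ be $\delta$-near-maximizers, with $\delta\le1$. Comparing $h(x)$ with $h(x+\sqrt\delta(x'-x))$ and using (2) gives $\nabla h(x)\cdot(x'-x)\le C\sqrt\delta$. Add the same inequality with $x$ and $x'$ exchanged, and substitute $\nabla h=\Psi-hx$. Since $h(x)$ and $h(x')$ lie in $[h^\star-\delta,h^\star]$, we obtain

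$$\theta|x-x'|^2\le C\sqrt\delta+2R\,|\Psi(x)-\Psi(x')|.$$

Choose $\delta$ with $C\sqrt\delta\le\theta\rho^2/2$, and partition $\Psi(\Omega)$ into sets of diameter at most $\theta\rho^2/(4R)$. □

**Proof of Theorem 4.1.** Fix $\theta,B>0$. Call round $t$ *high* if $M_t\ge\theta\sqrt m$ and $\|\mu_t\|_k\le B\sqrt m$.

*Step 1 (epochs).* Fix $\rho>0$, and take $\delta,\Gamma$ from Lemma A.1. The first high round starts an epoch. A later high round $t$ starts a new epoch when $\|\mu_t-\mu_s\|_k>\delta\sqrt m/4$, where $s$ started the current one. Martingale increments between stopping times are orthogonal, and $\mathbb E\|\mu_T\|_k^2\le m$. The expected number of epochs is therefore at most $1+16/\delta^2$.

*Step 2 (high rounds are uninformative).* By the definition of slack, $\mathbb E\sum_{t,i}[M_t-\mu_t(x_{t,i})]\le bN+\mathcal E_b=o(m^{3/2})$. Hence the expected number of points with $M_t-\mu_t(x_{t,i})>\delta\sqrt m/2$ is $o(m)$.

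Every other point of a high round is a $\delta$-near-maximizer of $\mu_s/\sqrt m$, where $s$ started its epoch. It lies in one of the $\Gamma$ cells of that epoch. By (4), all but $q+\lambda/\rho^2$ of the points in a cell have $\sigma_t^2\le5\rho^2$. Therefore

$$\mathbb E\sum_{t\text{ high}}V_t\le5\rho^2m+\Gamma(1+16/\delta^2)(q+\lambda/\rho^2)+o(m).$$

Since $\rho$ is arbitrary, the left side is $o(m)$. By (3) and Doob's inequality, the martingale $Y_t=\sum_{s<t}\mathbf 1\{s\text{ high}\}\Delta_s$ satisfies $\mathbb E\max_t\|Y_t\|_k=o(\sqrt m)$.

*Step 3 (conclusion).* We have $\sum_t\mathbb E\|\Delta_t\|_k^4\le3qm=o(m^2)$, so $\mathbb E\max_t\|\Delta_t\|_k=o(\sqrt m)$. Suppose that $\max_t\|\mu_t\|_k\le B\sqrt m$. Going back from $t$ to the last earlier round that is not high, or to round $0$ if there is none, gives

$$M_t\le\max\{M_0,\theta\sqrt m\}+\max_s\|\Delta_s\|_k+2\max_s\|Y_s\|_k.$$

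Doob's inequality gives $\mathbb E\max_t\|\mu_t\|_k^2\le4m$, so the complementary event contributes at most $8\sqrt m/B$ to $\mathbb E(\max_tM_t-M_0)$. Also $M_0\ge\mu_0(0)$ and $\mathbb E|\mu_0(0)|\le1$. Thus

$$\limsup\ m^{-1/2}\,\mathbb E\big(\max_tM_t-M_0\big)\le\theta+8/B.$$

Let $\theta\to0$ and $B\to\infty$, and apply (6). □

### A.4 Proofs for Section 5

#### A.4.1 Proof of Proposition 5.1

Let $X$ have the initial points $u_1,\dots,u_n$ as rows, and let $y$ be their observations. Put $a=(K+\lambda I)^{-1}y$, so that $\mu_0=\sum_ia_ik_{u_i}$. Define

$$g=X^{\mathsf T}a,\qquad s(x)=\tfrac12(|x|^2+r^2),\qquad F(x)=-\varphi'(s(x))\,g\cdot x,\qquad F^\star=\max_\Omega F.$$

The bounds on random quantities below hold with probability tending to one.

*Step 1 (the size of $F$).* The entries of $X$ are independent, centered and bounded by $R/\sqrt d$. Thus $\|X\|_2\le CR(\sqrt n+\sqrt d)/\sqrt d\le C$ (Vershynin, 2018, Theorem 4.4.5), and $\|X\|_F^2\ge nr^2/2$. Since $a^{\mathsf T}(K+\lambda I)a\sim\chi_n^2$, we have $\|\mu_0\|_k\le2\sqrt n$ and $|g|\le C\sqrt n$.

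Given $X$, the vector $g$ is centered Gaussian with covariance $B=X^{\mathsf T}(K+\lambda I)^{-1}X$. Here $\|B\|_2\le C$ and $B_{jj}\le Cn/d$, and Cauchy–Schwarz gives

$$\operatorname{tr}B\ge\frac{\|X\|_F^4}{\operatorname{tr}X^{\mathsf T}(K+\lambda I)X}\ge\frac{\|X\|_F^4}{\|X\|_2^2\,n(1+\lambda)}\ge cn.$$

It follows that $\mathbb E[\|g\|_1\mid X]\ge c\operatorname{tr}B/\max_j\sqrt{B_{jj}}\ge c\sqrt{nd}$. The Gaussian Poincaré inequality bounds the conditional variance of $\|g\|_1$ by $d\|B\|_2\le Cd$. Evaluating $F$ at the vertex $R\operatorname{sign}(g)/\sqrt d$ now gives $F^\star\ge c\sqrt n$. Moreover, $F$ and its first two derivatives are bounded by $C\sqrt n$ on $\Omega$.

*Step 2 (linearization).* Let $\delta_i=(|u_i|^2-r^2)/2$. Then $\sum_i\delta_i^2$ and $\sum_ia_i\delta_i$ are $O_P(1)$, and $\|a\|_\infty=O_P(\sqrt{\log n})$.

For $x\in\Omega$, a unit vector $v$ and $j\in\{0,1,2\}$, we can write $\partial_v^jk(x,u_i)=\Theta_j(\delta_i-x\cdot u_i,\ v\cdot u_i)$. With $s=s(x)$, the three functions are

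$$\Theta_0(e,p)=\varphi(s+e),\qquad\Theta_1(e,p)=\varphi'(s+e)(v\cdot x-p),$$
$$\Theta_2(e,p)=\varphi'(s+e)+\varphi''(s+e)(v\cdot x-p)^2.$$

They are bounded on the relevant range. They are smooth in a fixed neighborhood of the origin, because $s\ge r^2/2$. Each therefore differs from its first-order Taylor polynomial by at most $C(e^2+p^2)$.

Multiply by $a_i$ and sum. The remainders total at most $C\|a\|_\infty(\sum_i\delta_i^2+\|X\|_2^2)$, and the linear terms involving $g$ equal $\partial_v^jF(x)$. Thus, uniformly in $x$ and $v$,

$$\partial_v^j\mu_0(x)=\Theta_j(0,0)\sum_ia_i+\partial_v^jF(x)+O_P(\sqrt{\log n}).$$

Take $j=0$ and $x=0$. Since $\mathbb E\mu_0(0)^2\le1$, we get $\sum_ia_i=O_P(\sqrt{\log n})$. So $\mu_0-F$ and its first two derivatives are uniformly $O_P(\sqrt{\log n})$.

*Step 3 (strong log-concavity).* For the RBF kernel, $\log(-\varphi'(s(x)))$ has Hessian $-I$. For the Matérn kernel, it equals $\log(1+\sqrt5\rho)-\sqrt5\rho$ plus a constant, where $\rho=\sqrt{|x|^2+r^2}$. This function of $\rho$ is concave with derivative at most $-c$, and $\nabla^2\rho\succeq r^2\rho^{-3}I$. Since $\log(g\cdot x)$ is concave, both kernels give $\nabla^2\log F\preceq-cI$ on the convex set $\{x\in\Omega:F>0\}$. In particular, $\Omega_F=\{x\in\Omega:F\ge F^\star/4\}$ is convex.

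Let $\|h-\mu_0\|_k\le c_0\sqrt n$. For small $c_0$, Steps 1–2 and (2) give $|h-F|\le F^\star/8$ on $\Omega$ and $\nabla^2\log h\preceq-cI$ on $\Omega_F$. Let $\bar x$ maximize $h$. Then $h(\bar x)\ge7F^\star/8$, whereas $h\le3F^\star/8<h(\bar x)/2$ outside $\Omega_F$. Since $\Omega$ has diameter $2R$, claim 2 holds outside $\Omega_F$.

On $\Omega_F$, both $h(\bar x)-h(x)$ and $\nabla h(x)\cdot(\bar x-x)$ are at least

$$h(x)\,[\log h(\bar x)-\log h(x)]\ge cF^\star|x-\bar x|^2.$$

This proves claims 1 and 2. The same quadratic growth holds for $F$ itself.

*Step 4 (free coordinates).* Let $x^F$ maximize $F$. We have $\nabla\log F=g/(g\cdot x)-\omega x$, where $\omega=-\varphi''(s)/\varphi'(s)\ge c$. Moving one coordinate toward zero is always feasible, so first-order optimality gives $|x_j^F|\le C|g_j|/\sqrt n$. Hence $|x^F_j|\le R/(4\sqrt d)$ whenever $|g_j|\le\gamma:=c\sqrt{n/d}$.

Given $X$, the sum $\sum_j(1-|g_j|/\gamma)_+$ has mean at least $cd$, because $B_{jj}\le Cn/d$. Its variance is at most $Cd^2/n$ by the Poincaré inequality. So at least $cd$ coordinates satisfy $|x^F_j|\le R/(4\sqrt d)$.

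If $\mu_0(x)\ge M_0-c_0\sqrt n$, Step 2 and quadratic growth give $|x-x^F|^2\le Cc_0$. At most $Cc_0d$ coordinates of $x-x^F$ then exceed $R/(4\sqrt d)$ in size. Decreasing $c_0$ proves claim 3. □

#### A.4.2 Proof of Theorem 5.2

Let $\tau$ be the first $t$ with $\|\mu_t-\mu_0\|_k>c_0\sqrt n$, capped at $T$. Set $\tau=0$ if the event of Proposition 5.1 fails. For $t<\tau$, let $\bar x_t$ maximize $\mu_t$, and define

$$S_t=\sum_i|x_{t,i}-\bar x_t|^2,\qquad \bar S=\mathbb E\sum_{t<\tau}S_t,\qquad \bar V=\mathbb E\sum_{t<\tau}V_t\le N.$$

*Step 1 (candidates stay near the peak).* Quadratic growth, the definition of slack and Cauchy–Schwarz give

$$c_1\sqrt n\,\bar S\le b\sqrt{N\bar V}+\mathcal E_b.\tag{8}$$

*Step 2 (the peak moves slowly).* For $s<t<\tau$, add the quadratic growth inequalities for $\mu_s$ and $\mu_t$. By (2),

$$2c_1\sqrt n\,|\bar x_t-\bar x_s|^2\le(\mu_t-\mu_s)(\bar x_t)-(\mu_t-\mu_s)(\bar x_s)\le2\|\mu_t-\mu_s\|_k\,|\bar x_t-\bar x_s|.$$

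Applying (3) to the stopped martingale gives

$$\mathbb E\big[\mathbf 1_{t<\tau}|\bar x_t-\bar x_s|^2\big]\le\frac1{\lambda c_1^2n}\sum_{l=s}^{t-1}\mathbb E[\mathbf 1_{l<\tau}V_l].\tag{9}$$

*Step 3 (a self-bounding inequality).* Put $w=\lfloor\lambda c_1^2n/(24q)\rfloor$. If $w=0$, the term $Cq/n$ makes the theorem trivial, so assume $w\ge1$. For $1\le t<\tau$, apply (4) to the observations of the last $w_t=\min\{w,\lceil t/2\rceil\}$ rounds. Splitting $x_{t,i}-x_{s,j}$ into three differences, through $\bar x_t$ and $\bar x_s$, gives

$$V_t\le\frac\lambda{w_t}+12S_t+\frac{12}{w_t}\sum_{s=t-w_t}^{t-1}\big(S_s+q|\bar x_t-\bar x_s|^2\big).$$

For a fixed $s$, the weights $1/w_t$ of the windows containing $s$ sum to at most three. Windows of length $w$ contribute at most one. The others have $s+1\le t\le2s+1$ and contribute at most two.

Now sum over $t$ and take expectations. By (9), the movement terms total at most $12qw\bar V/(\lambda c_1^2n)\le\bar V/2$. Since $V_0\le q$,

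$$\bar V\le q+\lambda\big(T/w+2+2\log T\big)+48\bar S+\bar V/2.$$

Use $T/w\le CN/n$, insert (8), and absorb the term containing $\sqrt{\bar V}$ by Young's inequality. This yields

$$\bar V\le C\Big(q+\log N+\frac{(1+b^2)N}n+\frac{\mathcal E_b}{\sqrt n}\Big).$$

*Step 4 (conclusion).* We may assume $\theta\le c_0$. On the event of Proposition 5.1, the first exceedance of $\theta\sqrt n$, if any, occurs by time $\tau$. Doob's inequality and (3) bound its probability by $\bar V/(\lambda\theta^2n)$. This proves the displayed bound, and (6) gives the statement in probability for $f^{\rm best}$.

Finally, $f^{\rm best}\le\max f$ and $M_T\le\mathbb E[\max f\mid\text{data}]$. The positive parts of $(f^{\rm best}-M_0)/\sqrt d$ and $(M_T-M_0)/\sqrt d$ are thus bounded in $L^2$. They tend to zero in probability, and hence in expectation.

*Stationary points.* For the local solvers described after the theorem, first-order stationarity and (7) give $\nabla\mu_t(x_{t,i})\cdot(\bar x_t-x_{t,i})\le C\sqrt\beta\,|\bar x_t-x_{t,i}|$. The gradient bound in Proposition 5.1 then gives $\bar S\le C\beta N/n$, which replaces (8). □

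#### A.4.3 Proof of Proposition 5.3

By truncating the run, we may assume $N\le n^3$. Let $\tau$ be the first $t$ with $\|\mu_t-\mu_0\|_k>c_0\sqrt n/3$, capped at $T$. Then

$$\mathbb E(D_\tau-D_0)=\mathbb E\|\mu_\tau-\mu_0\|_k^2\le Cn+2\,\mathbb E\max_t\|\Delta_t\|_k^2\le Cn.$$

So $D_\tau=O_P(n)=o_P(d)$. Suppose that no exceedance occurs, that the event of Proposition 5.1 holds, and that $D_T\le c_1d/2$. It suffices to show that these conditions force $D_T\ge cN/(n\log n)$, since this bound is much larger than $n$.

In both the joint and the greedy method, the last row $x$ of round $t$ maximizes $\mu_t+\sqrt\beta\,\sigma'$, where $\sigma'$ is conditioned on the other rows. Thus $\mu_t(x)\ge M_t-\sqrt\beta$. For large $n$, the point $x$ therefore has a set $\mathcal J$ of at least $c_1d$ free coordinates.

Let $\Sigma'\succeq\Sigma_T$ be the covariance operator of $\sigma'$. Let $v$ have independent random entries $\pm|\mathcal J|^{-1/2}$ on $\mathcal J$ and zeros elsewhere. Orthogonality of the $\partial_jk_x$ gives

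$$\mathbb E_v\langle\partial_vk_x,(I-\Sigma')\partial_vk_x\rangle\le-\varphi'(0)\,D_T/|\mathcal J|\le-\varphi'(0)/2.$$

So some such $v$ has $\|\Sigma'^{1/2}\partial_vk_x\|_k\ge1/2$.

For small $s>0$, the points $x\pm sv$ are feasible, and $\|k_{x+sv}-k_{x-sv}-2s\,\partial_vk_x\|_k\le5s^2$. Therefore $\sigma'(x+sv)+\sigma'(x-sv)\ge s/2$. Optimality of $x$, together with $\|\nabla^2\mu_t\|_2\le C\sqrt n$, gives

$$2\sqrt\beta\,\sigma'(x)\ge\sqrt\beta\,s/2-C\sqrt n\,s^2.$$

Taking $s=c/\sqrt n$ shows that $\sigma'(x)^2\ge c/n$ in every round.

The chain rule for determinants now gives $\log\det(I+K/\lambda)\ge cN/n$ for the final design. Apply $\log(1+z)\le(1+\log(1+z))\,z/(1+z)$ to the eigenvalues of $K/\lambda$, which are at most $m/\lambda$. This gives $D_T\ge cN/(n\log n)$. □

#### A.4.4 Proof of Proposition 5.4

Let $\bar x$ maximize $\mu_0$. If the event of Proposition 5.1 fails, recommend $\bar x$. Otherwise, let $\mathcal J$ be the set of free coordinates of $\bar x$, and put $\zeta=(\partial_j(f-\mu_0)(\bar x))_{j\in\mathcal J}$. Given the initial data, $\zeta$ is centered Gaussian. By Cauchy–Schwarz,

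$$\operatorname{Var}\zeta_j\ge\frac{\|\partial_jk_{\bar x}\|_k^4}{\langle\partial_jk_{\bar x},\Sigma_0^{-1}\partial_jk_{\bar x}\rangle}\ge\frac1{2+16R^2n/(\lambda d)}\ge c.$$

Take the orthonormal cosine basis $(v_l)$ of $\mathbb R^{\mathcal J}$, whose entries are at most $\sqrt{2/|\mathcal J|}$ in size. For a small constant $s$, all points $\bar x\pm sv_l$ are feasible. Evaluate each of them $\lceil s^{-4}\rceil$ times and subtract $\mu_0$. Central differences estimate each $v_l\cdot\zeta$ with mean squared error at most $Cs^2$, by the Taylor bound of Appendix A.4.3 and the averaging of the noise.

The resulting estimate $\hat\zeta$ satisfies $\mathbb E\|\hat\zeta-\zeta\|_1\le Csd$. For small $s$, therefore,

$$\mathbb E[\zeta\cdot\operatorname{sign}\hat\zeta]\ge\mathbb E\|\zeta\|_1-2\,\mathbb E\|\hat\zeta-\zeta\|_1\ge cd.$$

Recommend the feasible point $x=\bar x+\theta Rd^{-1/2}\operatorname{sign}\hat\zeta$, where $\theta\le1/2$. The gradient $\nabla\mu_0(\bar x)$ vanishes on $\mathcal J$. Taylor's theorem and (5) give $\mathbb Ef(x)\ge\mathbb EM_0+(c\theta-C\theta^2)\sqrt d$. Choose $\theta$ small. □

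### A.5 Proofs for Section 6

#### A.5.1 Proof of Theorem 6.1

Write $p=n+qt$ and $\nu=\nu_t$. If $p=0$, the left side of the claim is zero, so assume $p\ge1$. List the observed points as $x_1,\dots,x_p$. Let $z_l$ be the starting row from which $x_l$ was obtained, with $z_l=x_l$ for initial points. Projection is nonexpansive, so $|x_l-z_l|\le L$.

Let $u$ denote a fresh uniform point. Its coordinates are uncorrelated, with variance $r^2/d$. Bessel's inequality therefore gives, for any Hilbert-valued $Y$ with $\|Y\|\le1$, possibly dependent on $u$,

$$\|\mathbb E[Y\otimes u]\|\le r/\sqrt d.\tag{10}$$

*Step 1 (correlation with the starts).* Define $\omega(x)=\mathbb E_u\nabla_uk(u,x)$. Then $\omega(x)=\kappa(x)x+e(x)$, where

$$\kappa(x)=-\mathbb E_u\varphi'(|u-x|^2/2)\in[c,2],\qquad |e(x)|\le2r/\sqrt d,$$

the second bound following from (10). With probability $1-O(1/d)$, all $qJ$ starting rows of a given round have norm at least $(r+L)/2$. In that case $x_l\cdot z_l\ge|z_l|(|z_l|-L)\ge(r^2-L^2)/4$. The same argument covers initial points. Hence $\mathbb E[\omega(x_l)\cdot z_l]\ge c$ for large $d$.

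*Step 2 (the gradient is learned).* Let $W$ and $Z$ be the $p\times d$ matrices with rows $\omega(x_l)$ and $z_l$. Then

$$\operatorname{tr}Z^{\mathsf T}KZ=\Big\|\sum_lk_{x_l}\otimes z_l\Big\|^2.$$

Split each summand according to which restart was selected. By (10), its conditional mean before the starts are drawn has norm at most $Jr/\sqrt d$. The centered sums over rounds, and the centered initial terms, are martingale differences of norm at most $2qR$. Therefore

$$\mathbb E\operatorname{tr}Z^{\mathsf T}(K+\lambda I)Z\le C\big(p(1+\lambda)+p^2/d\big).$$

Let $W_u$ have rows $\nabla_uk(u,x_l)$. The martingale description in Appendix A.1 gives $\mathbb E|\nabla\mu_t(u)|^2=\mathbb E\operatorname{tr}W_u^{\mathsf T}(K+\lambda I)^{-1}W_u$. Jensen's inequality in $u$, Cauchy–Schwarz and Step 1 yield

$$\mathbb E|\nabla\mu_t(u)|^2\ge\mathbb E\operatorname{tr}W^{\mathsf T}(K+\lambda I)^{-1}W\ge\frac{(\mathbb E\langle W,Z\rangle)^2}{\mathbb E\operatorname{tr}Z^{\mathsf T}(K+\lambda I)Z}\ge c\nu.$$

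*Step 3 (moment bounds).* For fixed $u$ and $j$, the process $\partial_j\mu_t(u)$ is a martingale with conditionally Gaussian increments, starting from zero before the initial design. Its predictable quadratic variation is $\langle\partial_jk_u,(I-\Sigma_t)\partial_jk_u\rangle$, which is at most

$$\min\{2,\ 16R^2p/(\lambda d)\}\le C\nu/d.$$

It is therefore sub-Gaussian, and $\mathbb E(\partial_j\mu_t(u))^4\le C\nu^2/d^2$. Thus $\mathbb E|\nabla\mu_t(u)|^4\le C\nu^2$. Hölder's inequality and Step 2 now give $\mathbb E|\nabla\mu_t(u)|\ge c\sqrt\nu$.

Let $H=\sup_\Omega\|\nabla^2\mu_t\|_2$. By (2), $\mathbb EH\le5\sqrt{p/(1+\lambda)}$. By Jensen's inequality and (5), $\mathbb EH\le C\sqrt d$. So $\mathbb EH\le C\sqrt\nu$.

*Step 4 (the first polar step).* Consider the first restart, and put $\eta=\eta_0\le1$. Define

$$\mathcal M(X)=\sum_i\mu_t(x_i),\quad P=\nabla\mathcal M(X^0),\quad G=\nabla\mathcal U_t(X^0),\quad Q=\mathrm{Polar}(G).$$

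Since $\langle G,Q\rangle=\|G\|_*$ and $\|Q\|_2\le1$, (7) gives $\langle P,Q\rangle\ge\|P\|_*-2\|G-P\|_*\ge\|P\|_*-C\sqrt\beta$.

Let $\mathcal A$ be the set of clipped entries. As in Anonymous (2027, Theorem 6.1), clipping shortens those entries of the step without changing their signs. Taylor's theorem gives

$$\mathcal M(X^1)\ge\mathcal M(X^0)+\eta\Big(\|P\|_*-C\sqrt\beta-\sum_{(i,j)\in\mathcal A}|P_{ij}||Q_{ij}|\Big)-\tfrac12qH\eta^2.\tag{11}$$

A clipped entry either starts within $\eta^{2/3}R/\sqrt d$ of the boundary or has $\eta|Q_{ij}|\ge\eta^{2/3}R/\sqrt d$. The start is uniform and $\|Q\|_F^2\le q$, so $\mathbb E|\mathcal A|\le Cd\eta^{2/3}$. By Hölder's inequality and Step 3,

$$\mathbb E\sum_{\mathcal A}|P_{ij}||Q_{ij}|\le\sqrt q\,\Big(\mathbb E\sum_{i,j}P_{ij}^4\Big)^{1/4}(\mathbb E|\mathcal A|)^{1/4}\le C\eta^{1/6}\sqrt\nu.$$

The start is independent of the data, so $\mathbb E\mathcal M(X^0)=0$ and $\mathbb E\|P\|_*\ge\mathbb E|\nabla\mu_t(u)|\ge c\sqrt\nu$. Taking expectations in (11) gives

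$$\mathbb E\mathcal M(X^1)\ge\eta\sqrt\nu\,(c-C\eta^{1/6}-C\eta)-C\sqrt\beta.$$

Choose $\eta_\star$ so that the bracket is at least $c/2$.

*Step 5 (the returned batch).* The returned batch $X_t$ satisfies $\mathcal U_t(X_t)\ge\mathcal U_t(X^1)$, and the exploration bonus lies in $[0,q\sqrt\beta]$. Hence $\mathcal M(X_t)\ge\mathcal M(X^1)-q\sqrt\beta$. Finally, $\mathbb E\sum_if(x_{t,i})=\mathbb E\mathcal M(X_t)$. The noise level entered the constants only through $1+1/\lambda$. □

#### A.5.2 Proof of Corollary 6.2

Every round $t\ge T/2$ has $\nu_t\ge d/2$. By Theorem 6.1, the expected average value of Muon-BO is therefore at least $c_2\sqrt d$ for large $d$, where $c_2$ depends on $\lambda$ only through $\min(\lambda,1)$.

For each comparator, Lemma 3.1, Theorem 5.2 and (1) bound the expected average value by

$$\mathbb Ef^{\rm best}\le\mathbb EM_0+o(\sqrt d)\le\sqrt{c_\star d}+o(\sqrt d).$$

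Choose $c_\star$ with $\sqrt{c_\star}+c_\star<c_2$, and multiply the difference by $N$. □
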